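# Reachable Size Ratios of Size Regularized Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Raising the regularization weight in size regularized cut (SRcut) makes the optimal partition more balanced. We ask which size ratios are actually reached along the way on a typical graph. We study the random graph $G(N,p)$ with vertex weights proportional to the $\theta$-th power of the degree. For unit weights, and more generally for $|\theta-1|\ge 1$, the optimal size ratio converges to a continuous curve that covers every value between 0 and 1. For exponents near 1, a whole interval of ratios is skipped. For degree weights, and for no other exponent, the optimum jumps from a single cluster directly to a near-bisection. The proofs rest on two results about the ground state energy of the Sherrington–Kirkpatrick model at fixed magnetization: a strict concavity theorem and a monotonicity theorem with an explicit exponent.

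## 1 Introduction

Many graph clustering objectives contain a parameter that is meant to set the size of the clusters. The size regularized cut of Chen, Zhang, and Ji [5] is a basic example. It subtracts from the cut a multiple $\alpha$ of the product of the two weighted cluster sizes. Its authors proved that the size ratio of the optimal partition is monotone in $\alpha$, and they search over $\alpha$ for a ratio specified by the user.

Such a search needs more than monotonicity, because a monotone function can jump over its target. Jumps are to be expected when the data have pronounced clusters of particular sizes. It is less clear what happens when the data have no clusters at all, so that any preference among sizes comes from the objective itself. Can every ratio then be reached, and does the answer depend on the vertex weights?

Earlier work on random graphs has mostly fixed the cluster sizes in advance. Fu and Anderson [9] related minimum bisection to the Sherrington–Kirkpatrick (SK) spin glass, and Dembo et al. [6] proved this relation for sparse graphs of large degree. Jagannath and Sen [10] gave a variational formula for cuts of any fixed proportion, which is our starting point. Chen, Shi, and Trevisan [2] derived an explicit bound from that formula and suggested that balanced cuts are the extreme case in random regular graphs. Reichardt and Bornholdt [13] argued heuristically that modularity divides a random graph into equal parts.

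A second line of work concerns the SK model with a ferromagnetic term, whose magnetization corresponds to the imbalance of a partition. At positive temperature, W.-K. Chen [3] showed that the absolute magnetization has a single limiting value for all but countably many strengths of that term. Dey and Kang [7] and Pei [12] located the onset of magnetization, and Pei proved continuity at the onset. We know of no earlier result that excludes jumps along the whole curve.

In this paper, we determine the reachable ratios on $G(N,p)$ for the two weightings discussed in [5], and find that they behave in opposite ways. Unit weights reach every ratio in the limit, while degree weights reach only 0 and 1. We place both in a family of weightings and show that degree weights are its only all-or-nothing member. The variational formula has no known closed form, so we instead establish the shape of its value as a function of the cluster sizes.

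## 2 Reachable size ratios

Let $\mathbf W$ be the adjacency matrix of a graph on a set $\mathcal V$ of $N$ vertices, and let $\boldsymbol\beta$ be a vector of positive vertex weights. Write $|\mathcal S|_{\boldsymbol\beta}=\sum_{i\in\mathcal S}\beta_i$. A partition $(\mathcal V_1,\mathcal V_2)$ has cost and size ratio
$$\mathrm{SRcut}(\mathcal V_1,\mathcal V_2)=\mathrm{cut}(\mathcal V_1,\mathcal V_2)-\alpha|\mathcal V_1|_{\boldsymbol\beta}|\mathcal V_2|_{\boldsymbol\beta},\qquad r=\frac{\min_j|\mathcal V_j|_{\boldsymbol\beta}}{\max_j|\mathcal V_j|_{\boldsymbol\beta}} .$$
The trivial partition, with one side empty, is allowed and has $r=0$. By [5, Theorem 3.1], a minimizer for a larger $\alpha$ has size ratio at least that of a minimizer for a smaller $\alpha$.

Fix $p\in(0,1)$ and $\theta\in\mathbb R$. Let the graph be $G(N,p)$, with degrees $d_i$, and set
$$\beta_i=\Big(\frac{d_i}{pN}\Big)^{\theta},\qquad \alpha=p-\frac{\tau\sigma}{\sqrt N},\qquad \sigma=\sqrt{p(1-p)},\qquad b=1-(1-\theta)^2 .$$
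Thus $\tau$ is a rescaled parameter that decreases as $\alpha$ grows. The exponent $\theta=0$ gives the weights of average cut, and $\theta=1$ gives those of normalized cut. We write *whp* for "with probability tending to 1 as $N\to\infty$."

A GOE matrix is a symmetric matrix with independent centered Gaussian entries, of variance $1/N$ above the diagonal and $2/N$ on it. For such a matrix $\mathbf J$, the maximum of $\mathbf x^T\mathbf J\mathbf x/(2N)$ over $\{-1,1\}^N$ converges to the Parisi constant $P_*$ (see [6]). It satisfies $0<P_*\le\sqrt{2/\pi}$, and numerically $P_*\approx0.7632$.

**Theorem 2.1 (Reachable Size Ratios)** *For each $\epsilon>0$, the following statements hold whp, simultaneously for all $\alpha>0$.*

*(a) Let $|\theta-1|\ge1$. Every minimum SRcut has size ratio within $\epsilon$ of $r_\theta(\tau)$. Here $r_\theta:\mathbb R\to(0,1]$ is a continuous nonincreasing function that depends only on $\theta$, with $r_\theta(-\infty)=1$ and $r_\theta(+\infty)=0$.*

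*(b) Let $|\theta-1|<\sqrt{1-P_*^2}\approx0.646$, and define $r_0\in(0,1)$ by $4r_0/(1+r_0)^2=P_*^2/b$. No minimum SRcut has size ratio in $[r_0+\epsilon,\,1-\epsilon]$.*

*(c) Let $\theta=1$. Every minimum SRcut is either trivial or has size ratio at least $1-\epsilon$. The first case holds when $\tau\ge2P_*+\epsilon$, and the second when $\tau\le2P_*-\epsilon$.*

*Moreover, if $\theta\ne1$, there is $\delta=\delta(\theta,\epsilon)>0$ such that whp some $\alpha$ gives a minimum SRcut with size ratio in $[\delta,\epsilon]$.*

For example, square-root degree weights skip all ratios from about $0.36$ up to, but not including, 1. Informally, when $\theta\neq1$ the objective can peel off vertices of unusual degree a few at a time. Degree weights cancel this effect exactly.

## 3 Size regularized cut and ground state energy

We encode a partition by $\mathbf x\in\{-1,1\}^N$, with the sign chosen so that $m=\mathbf e^T\mathbf x/N\ge0$, where $\mathbf e$ is the all-ones vector. Throughout, $u=m^2$. Whp all weights are $1+o(1)$, so the size ratio is uniformly $\rho(u)+o(1)$, where
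$$\rho(u)=\frac{1-\sqrt u}{1+\sqrt u},\qquad 1-u=\frac{4\rho}{(1+\rho)^2}.$$

A *profile* consists of a number $\lambda>0$ and a nondecreasing step function $\gamma:(-\infty,1)\to[0,\lambda]$ with finitely many steps. Its Parisi solution $\Phi(t,h)$, for $t\le 1$, is defined by
$$\Phi_t+\tfrac12\big(\Phi_{hh}+\gamma(t)\Phi_h^2\big)=0 \tag{1}$$
and $\Phi(1,h)=\lambda^{-1}\log(2\cosh\lambda h)$.

On a step where $\gamma=\kappa>0$, the function $\exp(\kappa\Phi)$ evolves backward in time by Gaussian convolution. Where $\gamma=0$, $\Phi$ itself does. Consequently $\Phi(t,\cdot)$ is even and 1-Lipschitz, and solutions of (1) increase with $\gamma$ and with the terminal data. Comparison with the solutions $\pm h+\frac12\int_t^1\gamma$ gives
$$\Phi(t,h)\ge|h|+\tfrac12\int_t^1\gamma . \tag{2}$$
Direct substitution shows that if $\Psi$ solves (1) for $t\le t_1$, then for every $a\in\mathbb R$ so does
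$$\Psi\big(t,h-a\Gamma(t)\big)-ah+\tfrac12a^2\Gamma(t),\qquad \Gamma(t)=\int_t^{t_1}\gamma . \tag{3}$$

For $0<u<1$, define
$$F_b(u;\lambda,\gamma)=\inf_{h}\big[\Phi(bu,h)-h\sqrt u\,\big]-\frac12\int_{bu}^1t\gamma(t)\,dt,\qquad f_b(u)=\inf_{\lambda,\gamma}F_b(u;\lambda,\gamma). \tag{4}$$
The function $f_0$ is the SK ground state energy at magnetization $\sqrt u$. The function $f_1$ is the zero-temperature TAP correction of Chen, Panchenko, and Subag [4] at a constant magnetization vector.

We use the following result of Jagannath and Sen [10, Theorem 1.2 and Remark 2]. Let $\mathbf J$ be GOE, let $\Sigma\subset\mathbb R$ be finite, and let $T$ lie between the smallest and largest squares of elements of $\Sigma$. If $\epsilon_N\to0$ slowly enough, the maximum of $\mathbf y^T\mathbf J\mathbf y/(2N)$ over $\mathbf y\in\Sigma^N$ with $|\,\|\mathbf y\|^2/N-T|<\epsilon_N$ converges to
$$\inf_{\ell\in\mathbb R,\ \gamma}\Big[U(0,0)-\ell T-\frac12\int_0^Tt\gamma(t)\,dt\Big]. \tag{5}$$
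Here $\gamma$ is nonnegative, nondecreasing, and integrable, and $U$ solves (1) on $[0,T]$ with $U(T,h)=\max_{y\in\Sigma}(yh+\ell y^2)$. Since $U$ is Lipschitz in $\gamma$ for the $L^1$ norm, step functions suffice.

**Theorem 3.1 (Limiting Cost)** *The function $f_b$ extends continuously to $[0,1]$, with $f_b(0)=P_*$ and $f_b(1)=0$. Let*
$$L_\tau(u)=f_b(u)-\frac\tau2(1-u).$$
*For each $K$, whp the least SRcut among partitions with a given $u$ equals $-\frac12\sigma N^{3/2}\big(L_\tau(u)+o(1)\big)$, uniformly over all possible $u$ and all $|\tau|\le K$.*

**Proof:** Put $\mathbf J=(\mathbf W-p\mathbf e\mathbf e^T)/(\sigma\sqrt N)$. The standard norm bound for Wigner matrices and Hoeffding's inequality give, whp,
$$\|\mathbf J\|\le3,\qquad \max_i|(\mathbf J\mathbf e)_i|=O(\sqrt{\log N}),\qquad \mathbf e^T\mathbf J\mathbf e=O(\sqrt{N\log N}). \tag{6}$$
Since $d_i/(pN)=1+\sigma(\mathbf J\mathbf e)_i/(p\sqrt N)$, a Taylor expansion yields
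$$\boldsymbol\beta^T\mathbf x=Nm+\frac{\theta\sigma}{p\sqrt N}\,\mathbf x^T\mathbf J\mathbf e+O(\log N).$$
With $\mathbf M=\mathbf W-\alpha\boldsymbol\beta\boldsymbol\beta^T$, it follows that
$$\mathbf x^T\mathbf M\mathbf x=\sigma\sqrt N\big(\mathbf x^T\mathbf J\mathbf x-2\theta m\,\mathbf x^T\mathbf J\mathbf e+\tau Nu\big)+O(N\log N).$$
The cost of $\mathbf x$ is $\frac14(\mathbf e^T\mathbf M\mathbf e-\mathbf x^T\mathbf M\mathbf x)$. By (6), this equals
$$-\frac{\sigma N^{3/2}}2\Big(H(\mathbf x)-\frac\tau2(1-u)+o(1)\Big),\qquad H(\mathbf x)=\frac{(\mathbf x-\theta m\mathbf e)^T\mathbf J(\mathbf x-\theta m\mathbf e)}{2N}.$$

Let $E_N(m)$ be the maximum of $H$ over vectors with mean $m$. By flipping coordinates and using $\|\mathbf J\|\le3$, we get $|E_N(m)-E_N(m')|\le C_\theta\sqrt{|m-m'|}$. It is therefore enough to find the limit in probability of $E_N(m_N)$ when $m_N\to m$. Uniformity and continuity then follow.

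We may replace $\mathbf J$ by a GOE matrix, by Lindeberg's method as in [1]. Indeed, the smooth maximum $(\Lambda N)^{-1}\log\sum_{\mathbf x}\exp(\Lambda NH(\mathbf x))$ is within $(\log 2)/\Lambda$ of the maximum. Its third derivative in each variable $\sqrt N\mathbf J_{ij}$ is $O(\Lambda^2N^{-5/2})$. Exchanging all off-diagonal entries thus changes its expectation by $O(\Lambda^2N^{-1/2})$. The diagonal contributes $o(1)$, and in both models the maximum has variance $O(1/N)$ by the Efron–Stein inequality.

In the GOE model, two vectors with mean $m$ satisfy
$$\mathbb E\,H(\mathbf x)H(\mathbf x')=\frac1{2N}\Big(\frac{\mathbf x^T\mathbf x'}N-bu\Big)^2. \tag{7}$$
This is unchanged when $\theta$ is replaced by $2-\theta$, so we may assume $\theta\ne0$.

Let $0<m<1$ and $a=\theta m$. Apply (5) with $\Sigma=\{1-a,-1-a\}$ and $T=1-2am+a^2=1-bu$. Because $a\ne0$, the norm constraint on $\mathbf x-a\mathbf e$ fixes the mean of $\mathbf x$ to be $m+o(1)$. The terminal condition is $|h-2a\ell|-ah+\ell(1+a^2)$.

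Shift time by $bu$, and let $\Psi$ solve (1) with $\Psi(1,h)=|h|$. Put $\Gamma=\int_{bu}^1\gamma$ and $\eta=-2a\ell-a\Gamma$. By (3), the bracket in (5) equals
$$\Psi(bu,\eta)+\tfrac12a^2\Gamma+2am\ell-\frac12\int_{bu}^1(t-bu)\gamma\,dt=\Psi(bu,\eta)-m\eta-\frac12\int_{bu}^1t\gamma\,dt .$$
As $\ell$ varies, $\eta$ ranges over $\mathbb R$. Also $0\le\Phi-\Psi\le(\log2)/\lambda$, and $\lambda$ can be arbitrarily large. Hence the limit is $f_b(u)$.

Finally, $E_N(1)=H(\mathbf e)\to0$. By sign symmetry, the maximizer of $\mathbf x^T\mathbf J\mathbf x$ in the GOE model is uniformly distributed on the cube, up to its overall sign. Its mean is $o(1)$ whp, so the limit at $m=0$ is $P_*$. $\square$

Let $A(\tau)$ be the set of maximizers of $L_\tau$ on $[0,1]$. The set $\mathcal A=\{(\tau,u):u\in A(\tau)\}$ is closed.

**Corollary 3.2 (Location of Minimizers)** *For each $\epsilon>0$ and each sufficiently large $K$, whp every minimum SRcut has the following properties. If $|\tau|\le K$, then $(\tau,u)$ is within $\epsilon$ of $\mathcal A$. If $\tau\le-K$, then $u\le\epsilon$. If $\tau\ge K$, then $u\ge1-\epsilon$.*

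**Proof:** The first claim follows from uniform convergence and compactness. Since $f_b$ is bounded, near-maximizers of $L_{-K}$ are within $O(1/K)$ of 0, and those of $L_K$ are within $O(1/K)$ of 1. This proves the other claims at $\tau=\mp K$. Size ratio monotonicity extends them to $|\tau|>K$. $\square$

Since $L_\tau$ is $f_b$ plus an affine function, the reachable ratios are governed by the concavity of $f_b$. The next section supplies the tool for studying it.

## 4 Curvature of the Parisi solution

The upper bound below is a known inequality of Griffiths–Hurst–Sherman type. It follows from Lopatto [11, Proposition 3.1], and the maximum principle argument for it goes back to Ellis and Newman [8]. We obtain the lower bound by the same method, and we prove both for completeness.

**Lemma 4.1 (Curvature Bounds)** *For every profile, $|\Phi_h|<1$ and $\Phi_{hh}>0$. Moreover, for $t\le1$ and $h\ge0$,*
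$$(1-\Phi_h^2)\operatorname{artanh}\Phi_h\ \le\ h\,\Phi_{hh}\ \le\ \Phi_h . \tag{8}$$

**Proof:** We proceed backward from $t=1$, one step of $\gamma$ at a time. Write $\kappa$ for the value of $\gamma$ on the current step, and $v=\Phi_h$.

We first check regularity. Call a positive function $G$ of $h$ *tame* if $|G^{(k)}|\le C_kG$ for all $k\geq 1$. Equivalently, all derivatives of $\log G$ of positive order are bounded. Sums, products, real powers, and Gaussian convolutions preserve tameness.

At $t=1$, the functions $\exp\Phi$ and $1\pm v$ are tame. On a step, $G_\pm=(1\pm v)\exp(\kappa\Phi)$ evolve by Gaussian convolution. Hence $1\pm v=2G_\pm/(G_++G_-)$ stay positive and tame, uniformly in $t$, and then so does $\exp\Phi$. Therefore $|v|<1$, and all $h$-derivatives of positive order of $\Phi$ and of $z=\operatorname{artanh}v$ are bounded.

We use the maximum principle in the following form. Suppose that a bounded function $\psi$ satisfies
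$$\psi_t+\tfrac12\psi_{hh}+B_1\psi_h+B_0\psi\le0$$
on a step, with bounded coefficients, either on $\mathbb R$ or on $h>0$ with $\psi(t,0)=0$. If $\psi\ge0$ at the right end of the step, then $\psi\ge0$ throughout the step.

Differentiating (1) three times shows that $\psi=-\Phi_{hhh}$ satisfies
$$\psi_t+\tfrac12\psi_{hh}+\kappa v\psi_h+3\kappa\Phi_{hh}\psi=0 .$$
This function is odd, and at $t=1$ it is nonnegative for $h\ge0$. Hence $v$ is concave on $h\ge0$ at all times. Since $v(t,0)=0$, the upper bound in (8) follows.

For the lower bound, put $y=z_h$ and $w=z_{hh}$. Substituting $v=\tanh z$ in $v_t+\frac12v_{hh}+\kappa vv_h=0$ gives
$$z_t+\tfrac12z_{hh}+vy(\kappa-y)=0.$$
Since $v_h=(1-v^2)y$, two further differentiations give
$$y_t+\tfrac12y_{hh}+v(\kappa-2y)y_h-(1-v^2)y^2(y-\kappa)=0, \tag{9}$$
$$w_t+\tfrac12w_{hh}+v(\kappa-2y)w_h+\big[(1-v^2)y(3\kappa-5y)-2vw\big]w=-2v(1-v^2)y^3(y-\kappa). \tag{10}$$

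At $t=1$ we have $y=\lambda$ and $w=0$. Read as a linear equation for $y$ with bounded coefficients, (9) gives $y\ge\lambda\exp(-C(1-t))>0$. Thus $\Phi_{hh}>0$, and $v\ge0$ for $h\ge0$.

Read as a linear equation for $y-\kappa$, (9) shows that $y\ge\kappa$ is preserved on a step. This inequality holds at $t=1$, and it passes to the preceding step because $\gamma$ is nondecreasing. The right side of (10) is therefore nonpositive for $h\ge0$. As $w$ is odd, the maximum principle gives $w\ge0$ there.

So $z$ is convex on $h\ge0$ and vanishes at 0. It follows that $z\le hy=h\Phi_{hh}/(1-v^2)$, which is the lower bound. $\square$

The upper bound will give continuity of the size ratio, and the lower bound will give jumps.

## 5 Size ratio continuity

We begin by removing the part of a profile that cannot help in (4).

**Lemma 5.1 (Truncation)** *Let $b\le1$ and $0<u<1$. Setting $\gamma$ to zero on $(-\infty,u)$ does not increase $F_b(u;\lambda,\gamma)$.*

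**Proof:** Let $\widetilde\Phi$ be the solution for the truncated profile, and let $\Gamma=\int_{bu}^u\gamma$. The two solutions agree at time $u$. Apply (3) to each of them with $t_1=u$ and $a=m$. Monotonicity in $\gamma$ gives
$$\Phi(bu,h-m\Gamma)-mh+\tfrac12u\Gamma\ge\widetilde\Phi(bu,h)-mh .$$
Taking infima over $h$, we find
$$\inf_h\big[\Phi(bu,h)-mh\big]-\tfrac12u\Gamma\ge\inf_h\big[\widetilde\Phi(bu,h)-mh\big].$$
The claim follows because $\int_{bu}^ut\gamma\,dt\le u\Gamma$. $\square$

**Theorem 5.2 (Strict Concavity)** *If $b\le0$, then $f_b$ is strictly concave on $[0,1]$.*

**Proof:** By Lemma 5.1, we may restrict (4) to profiles that vanish at negative times. Let $Z$ be a standard Gaussian variable. Substituting $h=c\sqrt u$, we see that $f_b$ is the infimum, over such profiles and over $c\in\mathbb R$, of
$$Q(u)=\mathbb E\,\Phi\big(0,\sqrt u\,(c+\sqrt{-b}\,Z)\big)-cu-\frac12\int_0^1t\gamma\,dt .$$
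By the upper bound in (8), $\Phi_h(0,h)/h$ is nonincreasing for $h>0$. So $\Phi(0,h)$ is a concave function of $h^2$. Each $Q$ is therefore concave on $(0,\infty)$, and $f_b$ is concave.

Suppose that $f_b$ is affine near some $u_0\in(0,1)$. By Lemma 5.1, there are profiles vanishing on $(-\infty,u_0)$ and numbers $c_n$ such that $Q_n(u_0)\to f_b(u_0)$. Put
$$g_n(h)=\Phi_n(u_0,h)-\frac12\int_{u_0}^1t\gamma_n\,dt.$$
Each $g_n$ is even and 1-Lipschitz, and $g_n(h)\ge|h|$ by (2). For all $u>0$,
$$Q_n(u)=\mathbb E\,g_n\big(c_n\sqrt u+\sqrt{u_0-bu}\,Z\big)-c_nu .$$
In particular $Q_n(u_0)\ge|c_n|(\sqrt{u_0}-u_0)$. So $c_n$ is bounded, and then $g_n(0)$ is bounded too.

Along a subsequence, $c_n\to c$ and $g_n\to g$ locally uniformly. The limit
$$Q_\infty(u)=\mathbb E\,g\big(c\sqrt u+\sqrt{u_0-bu}\,Z\big)-cu$$
is concave on $(0,\infty)$, is at least $f_b$ on $(0,1)$, and equals $f_b$ at $u_0$. It is also real analytic on $(0,\infty)$, because a Gaussian average of a Lipschitz function is analytic in the mean and in the positive variance.

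Near $u_0$, the difference $Q_\infty-f_b$ is concave and nonnegative, with an interior zero. It therefore vanishes near $u_0$. By analyticity, $Q_\infty$ is affine on all of $(0,\infty)$. Since $Q_\infty(u)+cu=O(\sqrt u)$ as $u\to\infty$, this sum must be constant. But
$$Q_\infty(u)+cu\ge\mathbb E\,\big|c\sqrt u+\sqrt{u_0-bu}\,Z\big|,$$
which is unbounded unless $b=c=0$.

In the remaining case, consider $h\mapsto\mathbb E\,g(h+\sqrt{u_0}Z)-h\sqrt{u_0}$. By (4), this function is everywhere at least $f_0(u_0)$, and it takes that value at $h=0$. Yet $g$ is even, so its derivative at 0 is $-\sqrt{u_0}\ne0$. This is a contradiction. $\square$

**Lemma 5.3 (Small Clusters)** *If $b<1$, then $f_b(u)/(1-u)\to\infty$ as $u\to1$. In particular, $1\notin A(\tau)$ for every $\tau$.*

**Proof:** Let $\nu=\sqrt{(1-b)u}$. Lemma 5.1 and (2) give
$$f_b(u)\ge\inf_h\big[\mathbb E|h+\nu Z|-hm\big].$$
Put $s=(1-m)/2$, and choose $\zeta$ with $\mathbb P(Z>\zeta)=s$. The variable $X=\operatorname{sign}(Z+\zeta)$ has mean $m$, and $\mathbb E\,XZ=2\,\mathbb E[Z;Z>\zeta]\ge2\zeta s$. Hence
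$$\mathbb E|h+\nu Z|\ge\mathbb E\,X(h+\nu Z)\ge hm+2\nu\zeta s.$$
Since $1-u\le4s$, we get $f_b(u)/(1-u)\ge\nu\zeta/2$, which tends to infinity. $\square$

**Proof of Theorem 2.1(a) and of its last statement:** If $|\theta-1|\ge1$, then $b\le0$. By Theorem 5.2, $A(\tau)$ is a single point $u(\tau)$. This function is continuous because its graph is closed and its values lie in $[0,1]$. It is nondecreasing because $L_{\tau'}-L_\tau$ is increasing for $\tau'>\tau$. Its limits are 0 and 1, and $u(\tau)<1$ by Lemma 5.3. Corollary 3.2 now gives (a), with $r_\theta(\tau)=\rho(u(\tau))$.

If $\theta\ne1$, then $b<1$. For a large fixed $\tau$, the compact set $A(\tau)$ lies close to 1 but does not contain 1. So $\rho(A(\tau))\subset[2\delta,\epsilon/2]$ for some $\delta>0$, and Theorem 3.1 gives the last statement. $\square$

## 6 Size ratio jumps

Define $D:[0,1]\to[0,1]$, by continuity at the endpoints, through
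$$D(u)^2=\frac{(1-u)\operatorname{artanh}\sqrt u}{\sqrt u}=\sum_{k\ge1}\frac{2(1-u^k)}{(2k-1)(2k+1)} . \tag{11}$$

**Theorem 6.1 (Slope Bound)** *If $0<b\le1$, then $f_b(u)+\sqrt b\int_0^uD$ is nonincreasing on $[0,1]$.*

**Proof:** Fix a profile. By Lemma 4.1 and (2), the infimum over $h$ in (4) is attained at the unique $h>0$ with $\Phi_h(bu,h)=m$. The function $F_b$ is continuous in $u$, and it is differentiable except where $bu$ is a jump of $\gamma$. Using (1), we obtain
$$F_b'(u)=b\Phi_t-\frac h{2m}+\frac12b^2u\,\gamma(bu)=-\frac12\Big(b\Phi_{hh}+\frac hm\Big)-\frac12b(1-b)u\,\gamma(bu).$$
The last term is nonpositive. The arithmetic–geometric mean inequality and the lower bound in (8) give
$$F_b'(u)\le-\sqrt{b\,h\Phi_{hh}/m}\le-\sqrt b\,D(u).$$
So $F_b(u)+\sqrt b\int_0^uD$ is nonincreasing for every profile. An infimum of nonincreasing functions is nonincreasing. $\square$

**Proof of Theorem 2.1(b):** Here $b>P_*^2$. Since $D(u)\ge\sqrt{1-u}$, Theorem 6.1 gives
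$$f_b(u)\le P_*-u\sqrt{b(1-u)}.$$
For $0<u<1-P_*^2/b$, this is less than $(1-u)P_*$. Then $L_\tau(u)<(1-u)L_\tau(0)+uL_\tau(1)$ for every $\tau$, so $u$ lies in no $A(\tau)$. These values of $u$ correspond to the ratios in $(r_0,1)$, and Corollary 3.2 completes the proof. $\square$

For degree weights, we can compare any two cluster sizes.

**Theorem 6.2 (Monotonicity in Cluster Size)** *The function $f_1(u)/(1-u)^{2/\sqrt3}$ is positive and nonincreasing on $[0,1)$. In particular, $f_1(u)/(1-u)$ is strictly decreasing, and*
$$f_1(u)\le P_*(1-u)^{2/\sqrt3}.$$

**Proof:** Theorem 6.1 gives $f_1(u)\ge\int_u^1D>0$.

The number of vectors with mean $m$ is at most $\exp(N\,\mathrm{Ent}(u))$, where the binary entropy of $(1-m)/2$ has the expansion
$$\mathrm{Ent}(u)=\sum_{k\ge1}\frac{1-u^k}{2k(2k-1)} .$$
By (7), each $H(\mathbf x)$ has variance $(1-u)^2/(2N)$ in the GOE model. A union bound therefore gives $f_1(u)\le(1-u)\sqrt{\mathrm{Ent}(u)}$.

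The $k$-th term of the entropy series is $(2k+1)/(4k)\le3/4$ times the $k$-th term of (11). Hence $\mathrm{Ent}\le\frac34D^2$. By Theorem 6.1, the upper right Dini derivative of $f_1$ at $u$ is at most
$$-D(u)\le-\frac2{\sqrt3}\cdot\frac{f_1(u)}{1-u}.$$
The continuous function $f_1(u)(1-u)^{-2/\sqrt3}$ thus has a nonpositive upper right Dini derivative everywhere, so it is nonincreasing. The other claims follow from $2/\sqrt3>1$ and $f_1(0)=P_*$. $\square$

Theorem 6.2 also applies to random $d$-regular graphs. By [10, Lemmas 2.1 and 2.2 and Remark 1], as $N\to\infty$ and then $d\to\infty$, the smallest cut with $sN$ vertices on one side has size
$$ds(1-s)N\Big(1-\frac{2}{\sqrt d}\Big[\frac{f_1(u)}{1-u}+o(1)\Big]\Big),\qquad u=(1-2s)^2 .$$
The bound of [2] is $f_1(u)/(1-u)\le\sqrt{2/\pi}$, with the suggestion that the maximum occurs at $s=1/2$. Theorem 6.2 shows more. This coefficient increases strictly over the whole range $0<s\le1/2$, and it remains nondecreasing after division by $(s(1-s))^{2/\sqrt3-1}$.

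To finish part (c), we must exclude clusters of size $o(N)$, which the limit $f_1$ does not distinguish from the empty set.

**Lemma 6.3 (No Small Clusters)** *Let $\theta=1$. There is $\delta>0$ such that whp $\mathrm{SRcut}(\mathcal S,\mathcal V\setminus\mathcal S)>0$ whenever $\tau\ge P_*$ and $1\le|\mathcal S|\le\delta N$.*

**Proof:** The cost increases with $\tau$, so take $\tau=P_*$. Let $k=|\mathcal S|\le N/2$, let $V=\sum_{i\in\mathcal S}d_i$, and let $T=\sum_id_i$. Then
$$\mathrm{SRcut}=\frac{V^2}T-\mathbf 1_{\mathcal S}^T\mathbf W\mathbf 1_{\mathcal S}+V(T-V)\Big(\frac1T-\frac\alpha{p^2N^2}\Big).$$

By (6), $T=pN^2(1+O(\log N/N))$, and all degrees are $(1+o(1))pN$. The last term is therefore
$$(1+o(1))\,\frac{\tau\sigma k(N-k)}{\sqrt N}\ \ge\ \frac{P_*\sigma}3k\sqrt N.$$
Also $|V-pNk|=\sigma\sqrt N\,|\mathbf 1_{\mathcal S}^T\mathbf J\mathbf e|\le3N\sqrt k$, which gives $V^2/T\ge pk^2-O(k^{3/2})$.

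By Hoeffding's inequality, the bound
$$\mathbf 1_{\mathcal S}^T\mathbf W\mathbf 1_{\mathcal S}\le pk^2+2k^{3/2}\sqrt{\log(3N/k)}$$
fails with probability at most $(3N/k)^{-4k}$. There are at most $(3N/k)^k$ sets of size $k$, so whp it holds for all $\mathcal S$. With $s=k/N$, we conclude that
$$\mathrm{SRcut}\ge k\sqrt N\Big(\frac{P_*\sigma}3-C\sqrt{s\log(3/s)}\Big),$$
which is positive for small $s$. $\square$

**Proof of Theorem 2.1(c):** By Theorem 6.2, $f_1(u)<(1-u)P_*$ on $(0,1)$, so $A(\tau)\subset\{0,1\}$. We have $L_\tau(0)=P_*-\tau/2$ and $L_\tau(1)=0$. Thus $0\in A(\tau)$ exactly when $\tau\le2P_*$, and $1\in A(\tau)$ exactly when $\tau\ge2P_*$.

We may assume $\epsilon<P_*$. By Corollary 3.2 with a sufficiently small tolerance, whp each minimizer is of one of two kinds. Either it has ratio at least $1-\epsilon$ and $\tau<2P_*+\epsilon$, or its smaller side has at most $\delta N$ vertices and $\tau>2P_*-\epsilon$. The trivial partition has cost 0, so Lemma 6.3 forces a minimizer of the second kind to be trivial. $\square$

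The location of the jump also determines the normalized cut, $\mathrm{Ncut}=T\cdot\mathrm{cut}/(V(T-V))$ in the notation above.

**Corollary 6.4 (Normalized Cut)** *Whp the minimum normalized cut of $G(N,p)$ equals*
$$1-(2P_*+o(1))\sqrt{\frac{1-p}{pN}},$$
*and every partition attaining it has size ratio $1-o(1)$.*

**Proof:** Take $\theta=1$ and $\alpha=(p^2N^2/T)\min\mathrm{Ncut}$. Every partition then has nonnegative SRcut. The value 0 is attained by the trivial partition and by each minimum normalized cut. By Theorem 2.1(c), the latter have ratio $1-o(1)$, and $\tau=2P_*+o(1)$. Substituting $T=pN^2(1+O(\log N/N))$ gives the value. $\square$

## 7 Conclusions

We showed that on a random graph the vertex weights decide whether the parameter of SRcut can deliver a requested size ratio. With unit weights, every ratio is reached in the limit, and the ratio varies continuously as $\alpha$ moves on the scale $N^{-1/2}$ around $p$. With degree weights, no intermediate ratio is reached, and the optimum jumps at $\alpha=p-(2P_*+o(1))\sqrt{p(1-p)/N}$. The two behaviors come from the two sides of one curvature estimate.

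Two questions remain open. We have not determined whether jumps occur when $\sqrt{1-P_*^2}\le|\theta-1|<1$. Our results also concern exact minimizers only, and we have not analyzed the ratios reached by the eigenvector approximation of [5].
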